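# A Direct Proof of the Optimal Control Law for Two-Class Continuum Swarms on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emerick, Patterson, and Bamieh found the velocity field with which a resource swarm on a bounded interval best tracks a known time-varying demand over a finite horizon, when the cost is squared Wasserstein distance plus kinetic energy. Their proof passes through a chain of equivalent control problems. We give a shorter, self-contained proof. We write the optimal trajectory as a weighted average of quantile functions and compare it with any other trajectory by differentiating one scalar function of time. No equivalence of dynamics, decoupling, or Riccati theory is needed. The proof covers every initial distribution, every measurable demand, and all weak solutions in which discrete agents stay whole and keep their rank, as they do in the original model. It also gives uniqueness and a quadratic lower bound on the excess cost. We show that the condition on discrete agents cannot be omitted, and we find the optimal control when it is dropped.

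## I. Introduction

A fleet of mobile servers does its job better when it stays near its clients, but following them costs energy. When both populations are large, it is convenient to describe each by a distribution of mass. Balancing service against motion then becomes a tracking problem in a space of probability measures.

This problem was posed by Emerick, Patterson, and Bamieh [1], following the announcement [2]. Their main result [1, Theorem 14] is an explicit optimal control in one spatial dimension. Static demands in any dimension are treated in [3] for absolutely continuous initial data, and [4] builds a model-predictive controller on that solution. For general time-varying demands, the argument of [1] is the only proof of the formula that we know.

Our proof has several debts. The formula, the use of quantile functions, the averaging of the demand over discrete agents, and the observation that optimal agents never meet are all from [1]. The same averaging occurs in the theory of sticky particles [5]. Bounding the motion cost by speed in the Wasserstein metric is standard [6], [7], and was applied to static demands in [3]. It is also known that motion along quantiles attains this bound; see [8]. Our last step adapts the usual sufficiency argument for convex control problems [9]. What we add is the observation that these ingredients verify the solution directly, so that the control problem never has to be transformed. The transport facts we use are proved in full.

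We first state the problem (Section II) and then prove the theorem (Section III). Two special cases follow (Section IV): static demand, and agents that are allowed to divide. We close (Section V) by noting where the dimension enters.

### Notation and Preliminaries

Throughout, $\Omega\subset\mathbb R$ is a bounded interval and $\mathfrak D(\Omega)$ is the set of probability measures on it. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $g_t$ for $g(\cdot,t)$. The *law* of a function on $(0,1]$ is the image of Lebesgue measure under it.

For $\mu\in\mathfrak D(\Omega)$, let $F_\mu(x):=\mu((-\infty,x])$. The quantile function is $Q_\mu(z):=\inf\{x:F_\mu(x)\ge z\}$ for $z\in(0,1]$. Since $F_\mu$ is right-continuous,

$$Q_\mu(z)\le x\quad\Longleftrightarrow\quad z\le F_\mu(x).\tag{1}$$

Hence $Q_\mu$ has law $\mu$. Any nondecreasing $g$ with law $\mu$ equals $Q_\mu$ a.e., because for each rational $x$ the sets $\{g\le x\}$ and $\{Q_\mu\le x\}$ are initial intervals of equal length. For a curve of measures $R$ we write $F_R(x,t)$ and $Q_R(z,t)$.

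## II. Problem Formulation

The data are a horizon $T>0$, a weight $\alpha>0$, an initial resource distribution $R_0\in\mathfrak D(\Omega)$, and demands $D_t\in\mathfrak D(\Omega)$ for $0\le t\le T$. We assume only that $F_D(x,\cdot)$ is Borel for each $x$. By (1), $Q_D$ is then jointly Borel. Put $q_0:=Q_{R_0}$.

**Definition 1.** A *cell* is a level set of $q_0$. The *average* $\bar g$ of a bounded Borel function $g$ on $(0,1]$ is obtained by replacing $g$, on each cell of positive length, with its mean over that cell.

Cells are points or intervals. Those of positive length correspond to the atoms of $R_0$, that is, to the discrete agents. By (1), the cell containing $z$ has the largest element $z^+:=F_{R_0}(q_0(z))$. The function $\bar g$ is constant on cells and is nondecreasing if $g$ is. Integrating cell by cell gives

$$\langle \bar g,e\rangle=\langle g,e\rangle\quad\text{for all bounded $e$ that are a.e. constant on each cell.}\tag{2}$$

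**Definition 2.** Let $t\mapsto R_t\in\mathfrak D(\Omega)$ be a weakly continuous curve starting at $R_0$. Let $V$ be a Borel velocity field for which $v(t):=\|V_t\|_{L^2(R_t)}$ is square integrable. The pair $(R,V)$ is *admissible* if it satisfies the following two conditions.

**(a)** It solves $\partial_tR=-\partial_x(VR)$ weakly: for all smooth $f:\mathbb R\to\mathbb R$ and all $s\le t$,

$$\int f\,dR_t-\int f\,dR_s=\int_s^t\!\!\int f'\,V_\tau\,dR_\tau\,d\tau.\tag{3}$$

**(b)** For every $t$, the function $Q_{R_t}$ is a.e. constant on each cell.

**Problem 3.** Among admissible pairs, minimize

$$J(R,V):=\int_0^T\Big(\mathcal W_2^2(R_t,D_t)+\alpha^2v(t)^2\Big)\,dt,\tag{4}$$

where $\mathcal W_2^2(\mu,\nu)$ is the infimum of $\int|x-y|^2\,d\mathcal K$ over all plans $\mathcal K$ with marginals $\mu$ and $\nu$.

Condition (b) says that each discrete agent stays whole and keeps its rank in the swarm. It permits merging, and it is vacuous if $R_0$ has no atoms. In [1, Section III-B] it is regarded as implicit in the dynamics and is used for every trajectory. It holds whenever $R_0$ is carried by a flow $\Phi_t$ with unique trajectories, since then $\Phi_t$ is nondecreasing and $Q_{R_t}=\Phi_t\circ q_0$ a.e. Thus Problem 3 includes all the competitors considered in [1]. We state (b) separately because it does not follow from (a); see Section IV-B.

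### Comparison with the Original Argument

The proof in [1] has five stages. It shows that the continuity equation is equivalent to an evolution equation for quantiles, builds a bijection between the two constraint sets, decouples the transformed problem, invokes the Riccati solution of scalar linear-quadratic tracking, and uses a differential inequality to show that the scalar solutions do not collide.

Here the first two stages are replaced by a single inequality (Lemma 5), and the quantile function of a competitor is never differentiated. The next two are replaced by the derivative of one scalar function (Proposition 7). The absence of collisions is read off from formula (7).

## III. Solution in One Dimension

We record two facts about quantile functions, construct a trajectory, and show that every other trajectory costs more.

### A. Distance and Speed

**Lemma 4.** *For $\mu,\nu\in\mathfrak D(\Omega)$,*

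$$\mathcal W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|.\tag{5}$$

*Proof.* See Appendix A. ∎

**Lemma 5.** *If $(R,V)$ satisfies (a), then for $s\le t$,*

$$\|Q_{R_t}-Q_{R_s}\|\le\int_s^t v(\tau)\,d\tau.\tag{6}$$

*Proof.* See Appendix B. ∎

For motion by a flow, (6) is just Minkowski's inequality applied to $\Phi_t\circ q_0-\Phi_s\circ q_0=\int_s^tV_\tau\circ\Phi_\tau\circ q_0\,d\tau$. The appendix is needed only to include weak solutions that have no flow.

### B. Construction of the Trajectory

Let $d_t:=\bar Q_{D_t}$ be the averaged demand quantile, and let $c(t):=\cosh((T-t)/\alpha)$. Note that $\alpha^2\ddot c=c$ and $\dot c(T)=0$. Define

$$r(z,t):=\frac{c(t)}{c(0)}\,q_0(z)+\frac{c(t)}{\alpha^2}\int_0^t\frac1{c(s)^2}\int_s^Tc(\tau)\,d(z,\tau)\,d\tau\,ds,\tag{7}$$

and put $u:=\partial_tr$. Dividing (7) by $c(t)$ and differentiating gives

$$\alpha^2\big(c\,u-\dot c\,r\big)(z,t)=\int_t^Tc(\tau)\,d(z,\tau)\,d\tau.\tag{8}$$

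So $r$ and $u$ are bounded and Lipschitz in $t$, uniformly in $z$. Differentiating (8), and evaluating (7) at $0$ and (8) at $T$, we find for each $z$ that

$$\alpha^2\,\partial_tu=r-d\ \text{ for a.e. }t,\qquad r_0=q_0,\qquad u_T=0.\tag{9}$$

Let $R^*_t$ be the law of $r_t$, and set

$$V^*(x,t):=\frac{\dot c(t)}{c(t)}\,x+\frac1{\alpha^2c(t)}\int_t^Tc(\tau)\,d\big(F_{R^*}(x,t),\tau\big)\,d\tau.\tag{10}$$

The points where $F_{R^*}=0$ carry no mass, so we may take $d(0,\cdot):=0$.

**Proposition 6.** *The pair $(R^*,V^*)$ is admissible. Moreover, $Q_{R^*_t}=r_t$ a.e. and $\|V^*_t\|_{L^2(R^*_t)}=\|u_t\|$.*

*Proof.* The weights in (7) are nonnegative. They sum to one, because $\int_s^Tc=-\alpha^2\dot c(s)$ makes the total weight of the second term $1-c(t)/c(0)$. For $z<1$, therefore, $r(z,t)$ is an average of points of $\Omega$, and so $R_t^*\in\mathfrak D(\Omega)$.

By (7), $r_t$ is a positive multiple of $q_0$ plus a nondecreasing function that is constant on cells. Hence $r_t$ is nondecreasing and *its level sets are exactly the cells*. This gives $Q_{R_t^*}=r_t$ a.e., condition (b), and $F_{R^*}(r(z,t),t)=z^+$. Since $d(z^+,\tau)=d(z,\tau)$, comparing (10) with (8) yields

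$$V^*(r(z,t),t)=u(z,t).\tag{11}$$

The equality of norms follows. Finally, (11) gives $\partial_tf(r)=f'(r)\,V^*(r,t)$, and integrating in $z$ and $t$ proves (3). ∎

In particular, the agents of $R^*$ follow integral curves of $V^*$, and agents that start at different points never meet.

### C. Comparison of Costs

**Proposition 7.** *Every admissible pair $(R,V)$ satisfies*

$$J(R,V)\ \ge\ J(R^*,V^*)+\int_0^T\mathcal W_2^2(R_t,R_t^*)\,dt.\tag{12}$$

*Proof.* Put $q_t:=Q_{R_t}$ and $e_t:=q_t-r_t$, and consider

$$h(t):=\langle u_t,e_t\rangle.$$

By (9), $h(0)=h(T)=0$. For $s>t$,

$$h(s)-h(t)=\langle u_s-u_t,e_s\rangle+\langle u_t,q_s-q_t\rangle-\langle u_t,r_s-r_t\rangle.$$

The outer terms are $O(s-t)$. By Lemma 5, the middle term is at most $\|u_t\|\int_t^sv$ in absolute value. Thus $h$ is absolutely continuous.

Divide by $s-t$ and let $s\downarrow t$. Lemma 5 gives $e_s\to e_t$ in $L^2$. For a.e. $t$, the difference quotients of $u$ and $r$ converge in $L^2$, by Fubini's theorem and bounded convergence. Using (9), we obtain for a.e. $t$

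$$\alpha^2\dot h(t)\le\langle r_t-d_t,e_t\rangle+\alpha^2\|u_t\|\,v(t)-\alpha^2\|u_t\|^2.$$

By (b), $e_t$ is a.e. constant on each cell, so (2) lets us replace $d_t$ with $Q_{D_t}$. Since $2\|u_t\|v\le\|u_t\|^2+v^2$, it follows that

$$\begin{aligned}2\alpha^2\dot h&\le2\langle r_t-Q_{D_t},e_t\rangle+\alpha^2v^2-\alpha^2\|u_t\|^2\\&=\Big(\|q_t-Q_{D_t}\|^2+\alpha^2v^2\Big)-\Big(\|r_t-Q_{D_t}\|^2+\alpha^2\|u_t\|^2\Big)-\|e_t\|^2.\end{aligned}$$

By Lemma 4 and Proposition 6, the two brackets are the running costs of $(R,V)$ and $(R^*,V^*)$, and $\|e_t\|=\mathcal W_2(R_t,R^*_t)$. Integrating over $[0,T]$ gives (12). ∎

### D. The Optimal Control Law

We now obtain [1, Theorem 14], together with uniqueness.

**Theorem 8.** *For any $R_0$ and any measurable demand on a bounded interval, Problem 3 has a minimizer $(R,V)$. Its velocity field is*

$$V(x,t)=-\frac1{\alpha^2}\,\mathsf p(t)\,x-\frac1{\alpha^2}\,\mathsf M(x,t),\tag{13}$$

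*where $\mathsf p(t)=\alpha\tanh((T-t)/\alpha)$ and*

$$\mathsf M(x,t)=\int_T^t\frac{\cosh((T-\tau)/\alpha)}{\cosh((T-t)/\alpha)}\;\bar Q_{D_\tau}\big(F_R(x,t)\big)\,d\tau.\tag{14}$$

*The optimal curve $R$ is unique, and for a.e. $t$ the field $V_t$ is unique $R_t$-a.e.*

*Proof.* Propositions 6 and 7 show that $(R^*,V^*)$ is a minimizer. Since $\dot c/c=-\mathsf p/\alpha^2$, formula (10) is (13)–(14).

If $(R,V)$ is any minimizer, then (12) and continuity give $R=R^*$. Subtracting the two instances of (3), with $f$ a monomial, shows that for a.e. $t$ we have $\int x^k(V_t-V_t^*)\,dR_t=0$ for all $k\ge0$. Polynomials are dense in $L^2(R_t)$, so $V_t=V_t^*$ holds $R_t$-a.e. ∎

## IV. Special Cases: Static Demand and Divisible Agents

### A. Static Demand

Suppose that $D_t=D$ for all $t$. Let $\bar D$ be the law of $d=\bar Q_D$, and put $\phi(t):=c(t)/c(0)$. Then (7) and (10) become

$$r_t=\phi(t)\,q_0+(1-\phi(t))\,d,\qquad V^*(x,t)=-\frac{\mathsf p(t)}{\alpha^2}\Big(x-d\big(F_{R^*}(x,t)\big)\Big).$$

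The quantile function moves along a segment, so by Lemma 4 the resource moves along the Wasserstein geodesic from $R_0$ toward $\bar D$. By (2), the running cost is $(\phi^2+\alpha^2\dot\phi^2)\|q_0-d\|^2+\|d-Q_D\|^2$. Since

$$\int_0^T(\phi^2+\alpha^2\dot\phi^2)\,dt=\alpha^2\big[\phi\dot\phi\big]_0^T=\alpha\tanh(T/\alpha),\tag{15}$$

the optimal cost is $\alpha\tanh(T/\alpha)\,\mathcal W_2^2(R_0,\bar D)+T\,\mathcal W_2^2(\bar D,D)$. This recovers the static solution [1, Theorem 16].

### B. Divisible Agents

Atoms are known to matter when particle and density formulations of a control problem are compared [10]. Here, Theorem 8 would be false without (b).

Take $\Omega=[-1,1]$, $R_0=\delta_0$, and $D_t=\frac12(\delta_{-1}+\delta_1)$. Then $d=0$, so the agent of Theorem 8 stays at the origin and pays $T$. Sending two halves of it along the paths $\pm(1-\phi(t))$ also satisfies (a). By (15), this costs $\alpha\tanh(T/\alpha)<T$.

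The same proof solves this larger problem.

**Proposition 9.** *If condition (b) is dropped from Problem 3, then Theorem 8 holds with $Q_{D_\tau}$ in place of $\bar Q_{D_\tau}$.*

*Proof.* Repeat Section III with $d:=Q_D$. Proposition 7 used (b) only to replace $d$ with $Q_D$, which is now unnecessary. It remains to check (11) for $t>0$.

The function $r_t$ is nondecreasing, and it is left-continuous by bounded convergence. Hence $z':=F_{R^*}(r(z,t),t)$ satisfies $z'\ge z$ and $r(z',t)=r(z,t)$. All terms in (7) are nondecreasing in $z$, and every $\tau>0$ enters with positive weight. Therefore $d(z',\tau)=d(z,\tau)$ for a.e. $\tau$, and (11) follows from (8) and (10). ∎

## V. Conclusion

The finite-horizon control law of [1] follows from an explicit average of quantile functions and one differential inequality. The argument also shows that an admissible pair whose cost is within $\varepsilon$ of the optimum satisfies $\int_0^T\mathcal W_2^2(R_t,R_t^*)\,dt\le\varepsilon$.

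The proof depends on the order of the real line. A single labeling of mass gives optimal plans between all pairs of distributions, and positive averages respect that labeling. General families of measures in higher dimensions have no such labeling, and we make no claim about that case.

## Appendix

Both lemmas are invariant under translation, so we assume that $\Omega\subset[0,\infty)$.

### A. Proof of Lemma 4

This is the classical Hoeffding–Fréchet argument; for the statement, see also [7, Proposition 2.17]. The marginals fix $\int(x^2+y^2)\,d\mathcal K$, so an optimal plan is one that maximizes

$$\int xy\,d\mathcal K=\int_0^\infty\!\!\int_0^\infty\mathcal K(x>a,\ y>b)\,da\,db.$$

The integrand is at most $\min\{1-F_\mu(a),\,1-F_\nu(b)\}$. By (1), the law of $(Q_\mu,Q_\nu)$ attains this bound for all $a$ and $b$. It is therefore optimal, and its cost is $\|Q_\mu-Q_\nu\|^2$. ∎

### B. Proof of Lemma 5

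The lemma is the one-dimensional case of one direction of [6, Theorem 8.3.1]. As there, we mollify, but on the line no characteristics are needed.

Fix $\psi\in C[0,1]$ and put $\Psi(w):=\int_w^1\psi$. By (1) and Fubini's theorem,

$$\langle\psi,Q_\mu\rangle=\int_0^\infty\Psi(F_\mu(x))\,dx.\tag{16}$$

Let $\eta$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$, where $\varepsilon\le1$, and let $G_\tau:=\eta*F_{R_\tau}$. Then $\partial_xG_\tau=\eta*R_\tau$. Applying (3) to $f(y)=\int_{-\infty}^{x-y}\eta$ shows that $G_\tau(x)$ is absolutely continuous in $\tau$, with $\partial_\tau G_\tau=-\eta*(V_\tau R_\tau)$.

The chain rule, followed by the Cauchy–Schwarz inequality for the measure $\eta(x-y)\,R_\tau(dy)\,dx$, gives

$$\begin{aligned}\int_0^\infty\big(\Psi(G_t)-\Psi(G_s)\big)\,dx&=\int_s^t\!\!\int_0^\infty\!\!\int\psi(G_\tau(x))\,V_\tau(y)\,\eta(x-y)\,R_\tau(dy)\,dx\,d\tau\\&\le\int_s^t\Big(\int_{\mathbb R}\psi(G_\tau)^2\,\partial_xG_\tau\,dx\Big)^{1/2}v(\tau)\,d\tau\\&=\|\psi\|\int_s^tv(\tau)\,d\tau.\end{aligned}$$

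As $\varepsilon\to0$, we have $G_\tau\to F_{R_\tau}$ a.e. The integrand on the left is uniformly bounded and vanishes for $x>\sup\Omega+1$. By (16), the left side therefore tends to $\langle\psi,Q_{R_t}-Q_{R_s}\rangle$. Taking the supremum over continuous $\psi$ with $\|\psi\|\le1$ proves (6). ∎
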